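# Horizon Exponents for Path Integral Control in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the work needed to compute a path integral optimal control grows with the time horizon $T$. The noise is additive and the running cost is Lipschitz with values in $[0,1]$. Work is counted in evaluations of the running cost, in the worst case over that function and over the dimension. For Brownian uncontrolled dynamics, we ask for the least exponent $c$ such that work $e^{cT}$ achieves any fixed accuracy. On stratified time grids of subexponential size, importance sampling has exponent exactly $1$. On the same grids, the particle Markov chain Monte Carlo smoother of Jasra, Heng, Xu and Bishop has exponent exactly $y(y+2)\approx0.827$, where $ye^y=1/2$. We construct a sampler that filters in both time directions and has exponent at most $(\sqrt5-1)/2\approx0.618$, and we prove that no algorithm has exponent below $0.576$. These savings disappear once each coordinate has the drift $b\tanh(bx_i)$, for any $b>0$. The optimal work for mean squared error $\epsilon^2$ is then $e^T\epsilon^{-2}$, up to factors polynomial in $T$ and $\log(1/\epsilon)$, provided $\epsilon$ is small but not doubly exponentially small in $T$.

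## 1 Introduction

When the control enters the dynamics additively and has a quadratic cost matched to the noise, the optimal control is a ratio of expectations under the uncontrolled diffusion [10, 18]. Importance sampling for this ratio can have a variance exponential in the horizon $T$. To address this, Jasra, Heng, Xu and Bishop [9] treat the ratio as a smoothing problem and apply particle independent Metropolis–Hastings (PIMH) [1]. They then add a multilevel construction that reaches mean squared error (MSE) $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$. Their theorem assumes bounded Lipschitz data and keeps the horizon and an averaging window fixed. It leaves open how much of the growth in $T$ can be removed under such assumptions.

For strongly mixing models, a number of particles linear in $T$ is enough [2, 6]. Without mixing, a running cost in $[0,1]$ gives the elementary bound $e^T$. Golowich et al. [7] bound the error of a particle filter by the tails of certain density ratios, which must then be estimated for the model at hand. Exponential lower bounds are known for planning and sampling on trees [11, 20], and for diffusion Monte Carlo on particular discrete examples [8]. Neuman [15] shows that importance sampling is optimal among classical algorithms for a family of one-step finite chains. Kwas [12] studies the dependence of Feynman–Kac integration on the accuracy, at fixed horizon and dimension. We know of no previous determination of the exponential rate for diffusions, and of no dimension-free rate below $e^T$.

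This article gives such rates. For Brownian uncontrolled dynamics, the worst-case exponents are as follows.

| Method | Exponent |
|---|---|
| Importance sampling | exactly $1$ |
| PIMH as in [9], with the best split between particles and iterations | exactly $0.8271\ldots$ |
| The two-way sampler of Section 3.3 | at most $0.6180\ldots$ |
| Any randomized adaptive algorithm | at least $0.5766\ldots$ |

The first three rows use stratified time grids with $e^{o(T)}$ steps. The lower bounds in the first two rows also hold for uniform grids of that size. With the drift $b\tanh(bx_i)$ in each coordinate, every algorithm has exponent at least $1$. Under the assumptions of [9] alone, therefore, neither smoothing nor multilevel sampling can improve the worst-case exponent of importance sampling. In all our lower bounds the running cost depends on $T$, and at fixed accuracy the dimension is polynomial in $T$.

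The upper bounds rest on Nelson's hypercontractivity [14], a classical tool for Feynman–Kac semigroups. The new sampler combines the balance heuristic of Veach and Guibas [19] with conditional particle filters [1], used to estimate a sampler's density as in [13]. Two-filter smoothers [5, 16] also run in both directions, but they join two partial paths through a transition density. Here each filter proposes a whole path.

Section 2 defines the problem and Section 3 the three samplers. Section 4 states the theorems, and Section 5 constructs the examples behind the lower bounds. The proofs are in the appendix.

## 2 The stochastic optimal control problem

Fix $b\ge0$ and let $f(x)=(b\tanh(bx_i))_{i\le n}$ on $\mathbb R^n$. This drift is smooth and $b^2$-Lipschitz, and each component is bounded by $b$. For an integer horizon $T$, consider
$$dX_t=\{f(X_t)+u(t,X_t)\}\,dt+dW_t,\qquad X_0=0,$$
with cost $\mathbb E\int_0^T\{\ell(X_t)+\frac12|u(t,X_t)|^2\}\,dt$. It is convenient to work with the reward $V=1-\ell$. We assume that $V$ lies in
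$$\mathcal V_n=\{V:\mathbb R^n\to[0,1]\ :\ V\text{ is 1-Lipschitz}\}.$$
Each such problem satisfies the modelling hypotheses and assumption (A1) of [9].

Let $Z$ be the uncontrolled process and put
$$\psi_V(x)=\mathbb E^x\exp\int_0^TV(Z_t)\,dt\in[1,e^T].$$
The optimal control at time $0$ is $\nabla\log\psi_V(0)$ [10]. As in [9], errors are measured componentwise, so our target is
$$u^*=\partial_1\log\psi_V(0).$$

An algorithm knows $n$, $T$ and $f$. It may evaluate $V$ at any points, chosen adaptively and at random, and all other computation is free. Let $\mathcal C_b(T,\epsilon)$ be the supremum over $n$ of the least worst-case expected number of evaluations that gives MSE at most $\epsilon^2$ for all $V\in\mathcal V_n$.

## 3 Computation of the control

In this section $b=0$. Take $K\ge T$, $h=T/K$ and times $t_k\in((k-1)h,kh]$ for $1\le k\le K$. The grid is *uniform* if $t_k=kh$, and *stratified* if the $t_k$ are drawn once, independently and uniformly in these intervals. Write $G=e^{hV}$. For paths $\omega=(\omega_1,\dots,\omega_K)$, define
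$$\pi^h(d\omega)=\frac1{\mathcal Z}\prod_{k=1}^KG(\omega_k)\;\mathbb P\big((W_{t_1},\dots,W_{t_K})\in d\omega\big).$$
In [9] the last potential comes from the terminal cost. Replacing ours by $1$ would affect none of the results.

Choose a window $r=t_{k_0}$, and let $\varphi(\omega)$ be the first coordinate of $\omega_{k_0}/r$. Each method below estimates $\pi^h(\varphi)$. Since $|u^*|\le T$, all estimates are clipped to $[-T,T]$.

### 3.1 Standard approach

Draw $M$ independent Brownian paths and average $\varphi$ with weights proportional to $\prod_kG(\omega_k)$.

### 3.2 Smoothing approach

The bootstrap filter moves $N$ particles by Brownian increments and resamples them multinomially at each step, with weights $G$. Let $\eta_k$ be their empirical measure at step $k$, before resampling. The filter returns $\hat{\mathcal Z}^{\to}=\prod_k\eta_k(G)$ and the ancestral path of one final particle, selected with weights $G$.

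PIMH is initialized by one run of the filter and uses $M$ further independent runs as proposals. It accepts a proposal with probability $\min\{1,\hat{\mathcal Z}^\to_{\rm new}/\hat{\mathcal Z}^\to_{\rm current}\}$ and averages $\varphi$ along the chain. This is Algorithms 1–2 of [9].

### 3.3 Two-way approach

The reversed chain is also explicit. We have $W_{t_K}\sim\mathcal N(0,t_KI)$, and given $W_{t_{k+1}}=x$,
$$W_{t_k}\sim\mathcal N\Big(\frac{t_k}{t_{k+1}}x,\ t_k\Big(1-\frac{t_k}{t_{k+1}}\Big)I\Big).$$
The bootstrap filter for this chain has the same target $\pi^h$ and returns an estimate $\hat{\mathcal Z}^\gets$. In either direction, the filter *conditional on* $\omega$ fixes one particle at $\omega_k$ at each step $k$ and generates the other $N-1$ as usual.

> **Algorithm 1 (two-way sampler).** Independently for $i=1,\dots,M$:
>
> 1. Choose a time direction by a fair coin.
> 2. Run the filter in that direction, obtaining a path $\omega^i$ and one of $\hat{\mathcal Z}^\to,\hat{\mathcal Z}^\gets$.
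> 3. Run the filter in the opposite direction, conditional on $\omega^i$, obtaining the other.
> 4. Set $\hat{\mathcal Z}^i=2/(1/\hat{\mathcal Z}^\to+1/\hat{\mathcal Z}^\gets)$.
>
> **Output:** $\sum_i\hat{\mathcal Z}^i\varphi(\omega^i)\big/\sum_i\hat{\mathcal Z}^i$.

The algorithm uses at most $2MNK$ evaluations. The harmonic mean $\hat{\mathcal Z}^i$ is unbiased for $\mathcal Z$, by (3) below. The gain comes from the fact that paths which are hard to find in both directions have negligible mass under $\pi^h$.

## 4 Theoretical results

Let $y=0.3517\ldots$ solve $ye^y=1/2$, and set
$$c_{\rm pf}=y(y+2),\qquad c_{\rm tw}=\frac{\sqrt5-1}2,\qquad c_{\rm lb}=\max_{0<s<1}\frac{1-s}{1+\frac14\log(1/s)}.$$
These are $0.8271\ldots$, $0.6180\ldots$ and $0.5766\ldots$.

**Theorem 4.1.** *Let $b=0$ and $\delta>0$. Use the stratified grid with $K=T^9$ and $k_0=T^7$. Each of the following estimates $u^*$ with MSE $\mathcal O(1/T)$, uniformly in $n$ and $V\in\mathcal V_n$:*

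1. *the standard approach with $M=\lceil e^{(1+\delta)T}\rceil$;*
2. *PIMH with $M=T^{12}$ and $N=\lceil e^{(c_{\rm pf}+\delta)T}\rceil$;*
3. *Algorithm 1 with $M=T^{12}$ and $N=\lceil e^{(c_{\rm tw}+\delta)T}\rceil$.*

The first two exponents are exact.

**Theorem 4.2.** *Let $b=0$. For each $\delta>0$ there is $\epsilon_0>0$ with the following property. Choose any grids, windows, $M$ and $N$, depending on $T$, with $\log K=o(T)$. Use either the standard approach with $M\le e^{(1-\delta)T}$, or PIMH with $MN\le e^{(c_{\rm pf}-\delta)T}$. Then, for all large $T$, the MSE is at least $\epsilon_0^2$ for some $V\in\mathcal V_n$ with $n=T^4+2$.*

The next two theorems apply to all algorithms, including the multilevel estimator of [9].

**Theorem 4.3.** *For each $\delta>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$ and all large $T$,*
$$e^{(c_{\rm lb}-\delta)T}\le\mathcal C_0(T,\epsilon)\le e^{(c_{\rm tw}+\delta)T}.$$
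*The lower bound holds in dimension $T^2+1$.*

**Theorem 4.4.** *For each $b>0$ there are $a,C>0$ such that, for all large $T$ and all $\epsilon\in[\exp(-e^{aT}),a]$,*
$$\frac{e^T\epsilon^{-2}}{(T+\log(1/\epsilon))^{C}}\le\mathcal C_b(T,\epsilon)\le CT^4e^T\epsilon^{-2}.$$
*The lower bound holds in dimension $\mathcal O(T+\log(1/\epsilon))$. The upper bound is attained by weighting independent uncontrolled paths.*

For Brownian dynamics, then, the smoother of [9] saves an exponential factor with no mixing assumption. A further exponential factor can be saved, but the worst-case work remains exponential. We do not determine the optimal exponent for $b=0$; Theorem 4.3 confines it to an interval of length less than $0.042$. For every $b>0$ the optimal exponent is $1$, so it is discontinuous at $b=0$.

## 5 Hard examples

### 5.1 A misleading reward

Put $\tau=y/(y+2)$ and $\bar\tau=1/(y+2)=2\tau e^y$. Define $m_*$ on $[0,1]$ by $m_*(0)=0$ and
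$$\dot m_*(s)=\begin{cases}y+2,&0\le s<\tau,\\ y,&\tau\le s<2\tau,\\ \log(\bar\tau/s),&2\tau\le s<\bar\tau,\\ 0,&\bar\tau\le s\le1.\end{cases}$$
Then $m_*(\tau)^2/\tau=c_{\rm pf}$. Fix $\theta\in(0,1)$ and small $\iota>0$, and let $m=\theta m_*$. Let $\Gamma^1$ be the union of the graph of $m$ and the segment $[0,\tau]\times\{0\}$. Obtain $\Gamma^0$ by deleting the part of the graph above $(\tau-2\iota,\tau-\iota)$. The best path will follow $m$, while the reward on the segment keeps the filter from following it.

For $0<w<\iota/4$ define
$$v^i=\min\{1,(2-\operatorname{dist}(\cdot,\Gamma^i)/w)_+\},\qquad i=0,1.$$
The reward cannot depend on time, so we use the radius of $d=T^4$ further coordinates as a clock. For $x=(x_1,x_2,\zeta)\in\mathbb R^{2+d}$ set
$$V^i(x)=v^i\Big(\frac{|\zeta|^2}{dT},\frac{x_2}{\sqrt2\,T}\Big),\qquad V=V^0+\min\{1,(x_1/T)_+\}(V^1-V^0).\tag{1}$$
This function is $\mathcal O(1/T)$-Lipschitz, so it lies in $\mathcal V_{d+2}$ for large $T$.

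For the standard approach, use the same construction with $m_*(s)=s$, with $\tau=1$, and without the segment.

### 5.2 A hidden cone

Let $d=T^2$ and $0<c<c_{\rm lb}$. For $\sigma\in\{\pm1\}^d$ and $x=(x_1,\zeta)\in\mathbb R^{1+d}$ set
$$V_\sigma(x)=\min\Big\{1,\ (x_1)_+,\ \frac{(\sigma\cdot\zeta-\sqrt{2cT}\,|\zeta|)_+}{2\sqrt d}\Big\}.$$
This lies in $\mathcal V_{d+1}$ for large $T$.

### 5.3 Random orthants

For $S\subset\{\pm1\}^d$ and $x=(x_1,\zeta)\in\mathbb R^{1+d}$ set
$$U_S(\zeta)=\max_{\sigma\in S}\min\{1,(\min_i\sigma_i\zeta_i)_+\},\qquad V_S(x)=\min\{(x_1)_+,U_S(\zeta)\},$$
with $U_\emptyset=0$. Then $V_S\in\mathcal V_{d+1}$, and $V_S$ is nondecreasing in $x_1$. Each value of $V_S$ depends on whether at most one given $\sigma$ belongs to $S$.

## Appendix A: Technical results

Throughout, $T$ is large. Constants $C$ may change from line to line and do not depend on $T$, $n$ or the grid. We write $\mu_t=\mathcal N(0,tI)$, $P_t$ for the heat semigroup, and $z=\log\mathcal Z\in[0,T]$.

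### A.1 Results used

**(H) Hypercontractivity [14].** Let $0<t<s$ and $p,q>1$. In every dimension,
$$\|P_{s-t}F\|_{L^p(\mu_t)}\le\|F\|_{L^q(\mu_s)}\quad\text{if }q-1\ge(p-1)t/s.$$
By Hölder's inequality, $\mathbb E[F_1(W_t)F_2(W_s)]\le\|F_1\|_{L^p(\mu_t)}\|F_2\|_{L^q(\mu_s)}$ if $(p-1)(q-1)\ge t/s$.

**(P) Particle identity [1, Section 4].** Let $q^\to$ be the joint law of the path and estimate returned by the filter. Let $Q^\to(\omega,\cdot)$ be the law of the estimate from the conditional filter. Then
$$\hat z\,q^\to(d\omega,d\hat z)=\mathcal Z\,\pi^h(d\omega)\,Q^\to(\omega,d\hat z),$$
and likewise in the reverse direction. Also, $\eta_k(F)\prod_{j<k}\eta_j(G)$ is unbiased for $\mathbb E[F(W_{t_k})\prod_{j<k}G(W_{t_j})]$.

**(L) Schilder's theorem with Varadhan's lemma.** For scalar $W$ and bounded continuous $v$,
$$\frac1T\log\mathbb E\exp\int_0^Tv\Big(\frac tT,\frac{W_t}{\sqrt2T}\Big)dt\ \longrightarrow\ \max_{\phi(0)=0}\int_0^1\{v(s,\phi(s))-\dot\phi(s)^2\}\,ds.$$

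**(B) The tanh drift [3, 17].** Started at $x$, the process $Z$ has the law of $x+b\xi t+W_t$. The signs $\xi_i$ are independent of each other and of $W$, with $\mathbb P(\xi_i=\pm1)=(1\pm\tanh bx_i)/2$.

### A.2 Proof of Theorem 4.1

We first state three results, which are proved in Section A.3. They hold for every grid, uniformly in $n$ and $V$. Write $G_i=G(W_{t_i})$ and define
$$\rho_k^\to(x)=\frac{\mathbb E[\prod_{i<k}G_i]\ \mathbb E[\prod_{i\ge k}G_i\mid W_{t_k}=x]}{\mathcal Z},\qquad
\rho_k^\gets(x)=\frac{\mathbb E[\prod_{i>k}G_i]\ \mathbb E[\prod_{i\le k}G_i\mid W_{t_k}=x]}{\mathcal Z}.$$
Since $1\le G\le e^h$,
$$\rho_k^\to\le e^{T-t_k+1},\qquad\rho_k^\gets\le e^{t_k+1}.\tag{2}$$

**Lemma A.1.** *For the filter conditional on $\omega$,*
$$\frac{\mathbb E\hat{\mathcal Z}^\to}{\mathcal Z}\le1+\frac1N\sum_k\rho_k^\to(\omega_k)+\frac{K^2e^T}{N^2}.$$
*The same holds with the arrows reversed.*

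**Proposition A.1.** *For $\delta>0$, large $T$ and all $k$,*
$$\pi^h\big(\rho_k^\to(\omega_k)>e^{(c_{\rm pf}+\delta)T}\big)\le e^{-\delta T}.$$

**Proposition A.2.** *For $\delta>0$, large $T$ and all $k,j$,*
$$\pi^h\big(\min\{\rho_k^\to(\omega_k),\rho_j^\gets(\omega_j)\}>e^{(c_{\rm tw}+\delta)T}\big)\le e^{2-\delta T}.$$

*Proof of Theorem 4.1.* We show that the error is $\mathcal O(1/T)$ outside an event of probability $\mathcal O(T^{-3})$. Clipping then gives the MSE bound.

**Discretization.** Let $\pi$ be Wiener measure tilted by $e^{\int V}$, and regard $\pi^h$ also as a tilt of Wiener measure. Both densities are at most $e^T$. Jensen's inequality applied to $\exp(r\varphi^2/4)$ gives
$$\pi(\varphi^2),\ \pi^h(\varphi^2)\le CT/r\le CT^2.$$
The path shifts $\lambda e_1$ and $\lambda\min(t/r,1)e_1$ give values of $\int V$ that differ by at most $|\lambda|r$. Differentiate the two log-expectations at $\lambda=0$, using the Cameron–Martin formula for the second. This gives $|u^*-\pi(\varphi)|\le r\le1/T$.

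Let $\Delta=h\sum_kV(W_{t_k})-\int_0^TV(W_t)\,dt$. Given $W$, this is a sum of $K$ independent centred variables, each with range at most $h$. By Hoeffding's lemma and $\mathbb E[e^\Delta\mid W]\ge1$,
$$\mathbb E[(e^\Delta-1)^2\mid W]\le e^{Th/2}-1\le T^{-7}.$$
So $\pi((e^\Delta-1)^2)\le T^{-4}$, except on a set of grids of probability at most $T^{-3}$. For the remaining grids, Cauchy–Schwarz gives
$$|\pi^h(\varphi)-\pi(\varphi)|=\frac{|\pi((\varphi-\pi(\varphi))(e^\Delta-1))|}{\pi(e^\Delta)}\le\frac CT.$$
Fix such a grid. Below, $\nu$ denotes a bound that is exponentially small in $T$.

**Algorithm 1.** Let $\Pi=\pi^hQ^\to Q^\gets$. By (P), one iteration has law
$$q=\tfrac12q^\to Q^\gets+\tfrac12q^\gets Q^\to=\frac{\mathcal Z}2\Big(\frac1{\hat z^\to}+\frac1{\hat z^\gets}\Big)\Pi.\tag{3}$$
Thus $L^i=\hat{\mathcal Z}^i/\mathcal Z$ is the importance weight $d\Pi/dq$.

Call $\omega$ good if, in at least one direction, $\max_k\rho_k(\omega_k)\le e^{(c_{\rm tw}+\delta/2)T}$. By Proposition A.2 and a union bound, the other paths have mass at most $\nu$. A harmonic mean of two numbers is at most twice the smaller one. Since $c_{\rm tw}>1/2$, Lemma A.1 gives $\mathbb E_\Pi[L\mid\omega]\le3$ for good $\omega$.

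For $F\in\{1,\varphi\}$, bound the contribution of good paths in $L^2$ and the rest in $L^1$:
$$\mathbb E\Big|\frac1M\sum_iL^iF(\omega^i)-\pi^h(F)\Big|\le\big(\sqrt{3/M}+2\sqrt\nu\big)\,\pi^h(F^2)^{1/2}=\mathcal O(T^{-5}).\tag{4}$$
Both averages are therefore within $T^{-2}$ of their means with probability $1-\mathcal O(T^{-3})$. Their ratio is then within $C/T$ of $\pi^h(\varphi)$.

**The standard approach.** Here the importance weight is at most $e^T$. So (4) holds with $e^T$ in place of $3$ and with $\nu=0$.

**PIMH.** Let $L=\hat{\mathcal Z}^\to/\mathcal Z$, and let $E$ be the event $\max_k\rho_k^\to(\omega_k)\le e^{(c_{\rm pf}+\delta/2)T}$. By (P), Proposition A.1 and Lemma A.1,
$$\mathbb EL=1,\qquad\mathbb E[L1_E]\ge1-\nu,\qquad\mathbb E[L^21_E]\le1+\nu.$$
Hence $\mathbb E|L-1|\le\sqrt{3\nu}+\nu$, and each proposed path is within $C\sqrt\nu$ of $\pi^h$ in total variation. Moreover $(1-L'/L)_+\le2|L-1|+2|L'-1|$. So, outside an event of probability $CM\sqrt\nu$, every proposal is accepted and the paths can be coupled to independent draws from $\pi^h$. Now apply (4) with unit weights. ∎

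### A.3 Proofs for Theorem 4.1

*Proof of Lemma A.1.* This is a truncated form of an expansion in [2]. Put
$$\beta_k(x)=\mathbb E\Big[\prod_{i\ge k}G_i\,\Big|\,W_{t_k}=x\Big],\qquad\hat{\mathcal Z}_k=\prod_{i<k}\eta_i(G),\qquad Y_k=\hat{\mathcal Z}_k\eta_k(\beta_k),$$
and $Y_0=\mathcal Z$. Given the first $k-1$ steps, $Y_k$ has mean $(1-1/N)Y_{k-1}+\hat{\mathcal Z}_k\beta_k(\omega_k)/N$. Since $Y_K=\hat{\mathcal Z}^\to$,
$$\mathbb E\hat{\mathcal Z}^\to\le\mathcal Z+\frac1N\sum_k\mathbb E[\hat{\mathcal Z}_k]\,\beta_k(\omega_k).$$
The same inequality for the first $k-1$ steps, with $G\le e^h$, gives $\mathbb E\hat{\mathcal Z}_k\le\mathbb E\prod_{i<k}G_i+Ke^{(k-1)h}/N$. Substitute this, and use $\beta_k\le e^{T-(k-1)h}$ and $\mathcal Z\ge1$. Only the Markov property was used, so the argument also applies to the reversed chain. ∎

*Proof of Proposition A.1.* Write $c=c_{\rm pf}$ and $t=t_k$. By (2) we may assume $t\le T/5$. Define
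$$B_s(x)=\mathcal Z^{-1}\mathbb E\Big[\prod_{t_i\ge s}G_i\,\Big|\,W_s=x\Big],\qquad\Lambda(s,a)=\log\|B_s\|_{L^{1+1/a}(\mu_s)},$$
where $a=0$ means the supremum norm. For $s<s'$ we have $B_s\le e^{s'-s+2}P_{s'-s}B_{s'}$. So (H) gives
$$\Lambda(s,a)\le s'-s+2+\Lambda(s',as'/s).\tag{5}$$
The function $p\mapsto\log\mu_s(B_s^p)$ is convex, and it is nonpositive at $p=1$ because $G\ge1$. Its quotient by $p-1$ is therefore nondecreasing. Equivalently,
$$a\mapsto(1+a)\Lambda(s,a)\ \text{ is nonincreasing.}\tag{6}$$

Let $J=\lceil\sqrt T\rceil$, $\theta=1-y/J$, $s_j=2t\theta^{-j}$ and $a_j=y(1-j/J)$. Then $s_J<T$ and $1+a_{j+1}=\theta(1+a_j/\theta)$. Applying (5) and then (6),
$$\Lambda(s_j,a_j)\le s_{j+1}-s_j+2+\theta\,\Lambda(s_{j+1},a_{j+1}).$$
Iterate, using $\theta^j(s_{j+1}-s_j)=2ty/(J\theta)$ and $\Lambda(s_J,0)\le T-s_J+2-z$. This gives
$$\Lambda(2t,y)\le2ty+e^{-y}(T-z)-2t+C\sqrt T.$$
One more application of (5), with $e^{-y}=2y$, yields
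$$\Lambda(t,y/2)\le2y(T-z+t)-t+C\sqrt T.$$

Let $A=\{\rho_k^\to>e^{(c+\delta)T}\}$. Since $\mathbb E\prod_{i<k}G_i\le e^{\min(t,z)}$, we have $B_t>e^{(c+\delta)T-\min(t,z)}$ on $A$. Also $\pi^h(\omega_k\in A)\le e^t\mu_t(B_t1_A)$. By Markov's inequality,
$$\begin{aligned}\log\pi^h(\omega_k\in A)&\le t+\Big(1+\frac2y\Big)\Lambda(t,y/2)-\frac2y\{(c+\delta)T-\min(t,z)\}\\&\le\frac2y\{c(t-z)-(t-z)_+-\delta T\}+C\sqrt T.\end{aligned}$$
The claim follows because $c(t-z)\le(t-z)_+$ and $2/y>1$. ∎

*Proof of Proposition A.2.* Write $c=c_{\rm tw}$, so that $c+c^2=1$. Let $t=t_k$ and $s=t_j$. Let $A$ and $B$ be the sets where $\rho_k^\to$ and $\rho_j^\gets$, respectively, exceed $e^{(c+\delta)T}$. By (2) we may assume $t<T/2<s$. Define
$$F_1=e^{-t}\,\mathbb E\Big[\prod_{i<k}G_i\,\Big|\,W_t=\cdot\Big]1_A,\qquad F_2=e^{-(T-s)}\,\mathbb E\Big[\prod_{i>j}G_i\,\Big|\,W_s=\cdot\Big]1_B.$$
Both take values in $[0,1]$. We have
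$$\mathbb E\Big[\rho_k^\to(W_t)\prod_{i<k}G_i\Big]=\mathbb E\prod_{i<k}G_i\le e^{\min(t,z)},$$
and similarly in reverse. Markov's inequality gives
$$\mu_t(F_1)\le e^{-(c+\delta)T-(t-z)_+},\qquad\mu_s(F_2)\le e^{-(c+\delta)T-(T-s-z)_+}.$$

Put $R=t/s$ and $\alpha=c/(c+R)$. Then $(1/\alpha-1)(1/c-1)=R$. Bound the potentials from step $k$ to step $j$ by $e^{s-t+2}$, and use the Markov property and (H):
$$\pi^h(\omega_k\in A,\ \omega_j\in B)\le e^{T+2-z}\,\mathbb E[F_1(W_t)F_2(W_s)]\le e^{T+2-z}\mu_t(F_1)^\alpha\mu_s(F_2)^c.$$
Since $R\le1$, we have $\alpha+c\ge1$. Also $1-\alpha-\alpha R=R(1-c)/(c+R)\ge0$. Therefore
$$\begin{aligned}z+\alpha(t-z)_++c(T-s-z)_+&\ge\alpha t+(1-\alpha)(T-s)\\&=(1-\alpha)T-s(1-\alpha-\alpha R)\ \ge\ \alpha RT.\end{aligned}$$
Finally, $(\alpha+c)c+\alpha R=c+c^2=1$. The probability is thus at most $e^{2-(\alpha+c)\delta T}\le e^{2-\delta T}$. ∎

### A.4 Proof of Theorem 4.2

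We use the notation of Section 5.1. For continuous $\phi$ with $\phi(0)=0$, let
$$\mathcal J^i(\phi)=\operatorname{Leb}\{s\le1:(s,\phi(s))\in\Gamma^i\}-\int_0^1\dot\phi^2,$$
with value $-\infty$ if $\phi$ has infinite energy. This functional is upper semicontinuous in the uniform norm and has compact superlevel sets.

**Lemma A.2.** *In both versions of the construction, $\max\mathcal J^0<\max\mathcal J^1$.*

*Proof.* We have $\mathcal J^0\le\mathcal J^1$ and $\mathcal J^0(m)<\mathcal J^1(m)$. So it is enough to show that $m$ is the unique maximizer of $\mathcal J^1$.

Consider first the version for PIMH. For $s\in[2\tau,\bar\tau]$,
$$m_*(s)=s\{1+\log(\bar\tau/s)\},\qquad\int_0^s\dot m_*^2=s+\frac{m_*(s)^2}s,\tag{7}$$
as one checks at $s=2\tau$ and by differentiation. In particular $\int_0^1\dot m_*^2=2\bar\tau=1-\tau$. For $0\le s<s'\le1$ and $0<D\le s'$, we claim that
$$\text{(a)}\ \int_s^{s'}\dot m_*^2\le s'-s+\frac{(m_*(s')-m_*(s))^2}{s'-s},\qquad\text{(b)}\ \int_0^{s'}\dot m_*^2\le D+\frac{m_*(s')^2}D,\qquad\text{(c)}\ \int_s^1\dot m_*^2\le1-s.$$

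Inequality (a) says that $\dot m_*$ has variance at most $1$ on $[s,s']$. If $s\ge\tau$ or $s'\le2\tau$, its range has length at most $2$, which suffices. Otherwise put $\kappa=1+\dot m_*(s')$. By (7), $\int_0^{s'}(\dot m_*-\kappa)^2=s'$, and this remains true for $s'>\bar\tau$. The integrand is at least $1$ on $[0,s]$, so its integral over $[s,s']$ is at most $s'-s$.

For (b), if $s'\le\bar\tau$ then $m_*(s')\ge s'$. The right side is then smallest at $D=s'$, where (a) applies. If $s'\ge\bar\tau$, the left side equals $2m_*(s')$, and (b) is the arithmetic–geometric mean inequality.

For (c), use $\dot m_*<1$ when $s\ge\tau$. When $s<\tau$, the left side is $1-\tau-(y+2)^2s$.

All three inequalities become strict when $m_*$ is replaced by $m=\theta m_*$. Also $\mathcal J^1(m)>\tau$.

Let $\phi$ be a maximizer and $s_0$ its last zero in $[0,\tau]$. It must meet $m$ after $s_0$, since otherwise $\mathcal J^1(\phi)\le\tau$. Suppose $s_0>0$, and let $s'$ be the first such meeting. The interval $[0,s']$ contributes at most $s_0-m(s')^2/(s'-s_0)$. By (b), replacing $\phi$ by $m$ on $[0,s']$ is a strict improvement. Hence $s_0=0$, and $\phi$ earns reward only where it equals $m$.

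On any component of $\{\phi\ne m\}$, replacing $\phi$ by $m$ is again a strict improvement. This follows from (a) if the two paths agree at both endpoints, and from (c) otherwise. So $\phi=m$.

In the version for the standard approach, only the last paragraph is needed, and (a) and (c) are immediate. ∎

Call a particle at step $k$ *on time* if $\big||\zeta|^2/d-t_k\big|\le1$. For a $d$-dimensional Brownian motion, Doob's inequality and the chi-squared Chernoff bound give
$$\mathbb P\Big(\sup_{t\le T}\big||W_t|^2/d-t\big|>1\Big)\le2e^{-T^2/8}.\tag{8}$$

The next lemma says that resampling does not help the filter reach the deleted arc.

**Lemma A.3.** *Use the version for PIMH. Suppose $\log K=o(T)$, and let $x_*>0$ satisfy $x_*^2/(2\tau T)=c'T$ for a fixed $c'<1$. Run the filter with reward $V^0$. Outside an event of probability $Ne^{-c'T+o(T)}$, uniformly in $N$, all particles are on time and none has $x_2\ge x_*$ at a time $t_k\le\tau T$.*

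*Proof.* By the unbiasedness in (P) and $G\ge1$, we have $\mathbb E\eta_k(E)\le e^T\mathbb P(W_{t_k}\in E)$ for any set $E$. By (8), some particle fails to be on time with probability at most $2NKe^{T-T^2/8}$. We may therefore clip $|\zeta|^2/d$ to $[t_k-1,t_k+1]$ when evaluating the reward at step $k$. The resulting rewards $\tilde V_k\in[0,1]$ satisfy
$$|\tilde V_k(x)-\tilde V_k(x')|\le C(|x_2-x_2'|+1)/T,\tag{9}$$
and $\tilde V_k(x)=1$ whenever $|x_2|\le wT$ and $t_k\le\tau T$. From now on we consider only steps with $t_k\le\tau T$, and put $t_0=0$.

For a set $F$ of particles at step $k$, let $F'$ be its set of children. Let $A(F)$ be the average of $e^{\lambda x_2}$ over $F$, with $A(\emptyset)=0$. Given the past and the index set $F'$, each member of $F'$ chooses its parent in $F$ with weights $G$. Hence
$$\mathbb E[A(F')\mid\text{past}]\le e^{\lambda^2(t_{k+1}-t_k)/2}\ \frac{\max_FG}{\operatorname{mean}_FG}\ A(F).\tag{10}$$

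**Case $N\ge K^2T^4$.** Let $\chi(x)=\cos(\pi x_2/(2wT))\,1\{|x_2|\le wT\}$. Comparison with Brownian motion killed at $\pm wT$ gives $P_t\chi\ge e^{-Ct/T^2}\chi$. The potential is maximal on the support of $\chi$. So the conditional mean of $\eta_{k+1}(\chi)$ is at least $\eta_k(\chi)-C(t_{k+1}-t_k)/T^2$.

By Hoeffding's inequality, a downward deviation of $1/(KT)$ from this mean has probability at most $e^{-2T^2}$. Outside an event of probability $Ke^{-2T^2}$, we thus have $\eta_k(\chi)\ge1-C/T$ at every step. Jensen's inequality then gives $\max G/\eta_k(G)\le e^{Ch/T}$.

Apply (10) to the whole population, stopped when this bound first fails, with $\lambda=x_*/(\tau T)$. By Markov's inequality and a union bound over steps, $x_*$ is reached with probability at most $CKNe^{-c'T}$.

**Case $N<K^2T^4$.** Now $\log N=o(T)$. Fix a large integer $J$, and divide the steps into at most $J$ blocks of duration at most $2T/J$. Within a block, a *family* consists of the descendants of one particle present at its start. Stop when some particle's coordinate $x_2$ differs from that of this ancestor by more than $4T/\sqrt J$.

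Until then, by (9), the ratio in (10) is at most $e^{Ch/\sqrt J}$ in every family, with $C$ independent of $J$. Apply (10) to each family with $\lambda=\pm2\sqrt J$. The probability of stopping is at most $2KN^2e^{-4T+CT/\sqrt J}$.

Next take $\lambda=x_*/(\tau T)$. The population maximum of $e^{\lambda x_2}$ is at most $N$ times the sum of the $N$ family averages. Each block therefore multiplies the expected maximum, up to stopping, by at most $N^2$ times the factors in (10). So $x_*$ is reached without stopping with probability at most $KN^{2J}e^{-c'T+CT/\sqrt J}$. Let $T\to\infty$ and then $J\to\infty$. ∎

*Proof of Theorem 4.2.* Let $c=c_{\rm pf}$ for PIMH and $c=1$ for the standard approach. We may assume $\delta<c$. Choose $\theta$ near $1$ and $\iota,w$ small enough that
$$x_*=\sqrt2\,T\{m(\tau-2\iota)-2w\}\quad\text{satisfies}\quad\frac{x_*^2}{2\tau T}\ge(c-\delta/2)T.$$
As $w\downarrow0$, the maximum in (L) for $v^i$ decreases to $\max\mathcal J^i$, by upper semicontinuity and compactness. By Lemma A.2, (L) and (8), we can decrease $w$ so that
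$$\psi_{V^1}(0)\ge e^{\kappa T}\psi_{V^0}(0)$$
for some $\kappa>0$ and all large $T$.

A scalar Brownian motion reaches $2T$ by time $T$ with probability at most $e^{-2T}$. For the reward (1), this gives
$$\psi_V(3Te_1)\ge\tfrac12\psi_{V^1}(0),\qquad\psi_V(-2Te_1)\le2\psi_{V^0}(0).$$
By the mean value theorem, $\partial_1\log\psi_V(\lambda e_1)\ge\kappa/6$ for some $\lambda$. The two rewards $V_\pm(x)=V(\lambda\pm x_1,x_2,\zeta)$ have optimal controls of opposite signs and of size at least $\kappa/6$.

Both rewards equal $V^0$ wherever $V^0=V^1$. A particle that is on time can have $V^0\ne V^1$ only if $t_k\le\tau T$ and $x_2\ge x_*$. By Lemma A.3 and a union bound over its $M+1$ filter runs, PIMH with reward $V^0$ visits $\{V^0\ne V^1\}$ with probability $o(1)$. The same holds for the standard approach, by (8) and the Gaussian maximal inequality.

With common random numbers, the outputs for $V_+$ and $V_-$ therefore coincide with probability $1-o(1)$. One of them has MSE at least $(1-o(1))(\kappa/6)^2$. ∎

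### A.5 Proof of Theorem 4.3

The upper bound follows from Theorem 4.1. For the lower bound, take $c<c'<c_{\rm lb}$ and the rewards $V_\sigma$ of Section 5.2. By symmetry, $g(\lambda)=\log\psi_{V_\sigma}(\lambda e_1)$ does not depend on $\sigma$. As in the previous proof, $g(-2T)\le\log2$.

Let $s$ attain the maximum defining $c_{\rm lb}$. Put $m(t)=\sqrt{2c'Tt}$ on $[sT,T]$, and interpolate linearly to $m(0)=0$. Then
$$\tfrac12\int_0^T\dot m^2=c'T\{1+\tfrac14\log(1/s)\}.$$
Start at $Te_1$ and shift the $\zeta$ coordinates by $m(t)\sigma/\sqrt d$. Uniformly in $t\in[sT,T]$, the shifted process satisfies
$$\frac{\sigma\cdot\zeta_t}{\sqrt d}=\sqrt{2c'Tt}+\mathcal O_{\mathbb P}(\sqrt T),\qquad\frac{\sqrt{2cT}\,|\zeta_t|}{\sqrt d}=\sqrt{2cTt}+\mathcal O_{\mathbb P}(\sqrt T).$$
Its reward at such times is therefore $1$ with probability $1-o(1)$. The Cameron–Martin formula and Jensen's inequality give
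$$g(T)\ge T\big[1-s-c'\{1+\tfrac14\log(1/s)\}-o(1)\big]\ge\kappa T$$
for some $\kappa>0$. So $g'(\lambda)\ge\kappa/4$ for some $\lambda$. Every translate $V_\sigma(\cdot+\lambda e_1)$ then has $u^*\ge\kappa/4$, whereas $V=0$ has $u^*=0$.

Let $\epsilon\le\kappa/16$. An algorithm with MSE at most $\epsilon^2$ outputs less than $\kappa/8$ with probability at least $3/4$ on $V=0$. On each translate it does so with probability at most $1/4$. For each $\sigma$, its run on $V=0$ must thus query a point where the translate is nonzero, with probability at least $1/2$.

For a fixed point and uniform $\sigma$, Hoeffding's inequality bounds the probability of a nonzero value by $e^{-cT}$. The expected number of queries is therefore at least $e^{cT}/2$. Take $c>c_{\rm lb}-\delta$. ∎

### A.6 Proof of Theorem 4.4

Let $Z_t=b\xi t+W_t$ with uniform signs. By (B),
$$\psi_V(\lambda e_1)=\mathbb E\Big[(1+\xi_1\tanh b\lambda)\exp\int_0^TV(\lambda e_1+Z_t)\,dt\Big].$$
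Since $V$ is Lipschitz and $Z_t$ has a density, we may differentiate to get
$$u^*=\frac{\mathbb E\big[\{b\xi_1+\int_0^T\partial_1V(Z_t)\,dt\}\,e^{\int V}\big]}{\mathbb Ee^{\int V}},\qquad|u^*|\le b+T.\tag{11}$$

**Upper bound.** We use a Poisson estimator [4]. Let $s_1,\dots,s_P$ be a Poisson process of rate $T$ on $[0,T]$. Then
$$H(\lambda)=(1+\xi_1\tanh b\lambda)\prod_{j\le P}\{1+V(\lambda e_1+Z_{s_j})/T\}$$
is unbiased for $\psi_V(\lambda e_1)$. Put $D=(H(\lambda)-H(0))/\lambda$ with $0<\lambda\le1/T$. As $\log H$ is $(2b+P/T)$-Lipschitz, $D^2\le CT^2H(0)^2e^{4P/T^2}$. Moreover,
$$\mathbb E[H(0)^2e^{4P/T^2}\mid Z]=\exp\int_0^TT\{e^{4/T^2}(1+V(Z_t)/T)^2-1\}\,dt\le Ce^{2\int V}.$$
So $\mathbb EH(0)^2\le Ce^T\psi_V(0)^2$ and $\mathbb ED^2\le CT^2e^T\psi_V(0)^2$.

Take the ratio of the means of $M$ independent copies of $D$ and $H(0)$, clipped to $[-b-T,b+T]$. The denominator is below $\psi_V(0)/2$ with probability at most $Ce^T/M$. The MSE is therefore at most
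$$CT^2e^T/M+2\big|\mathbb ED/\psi_V(0)-u^*\big|^2.$$
Interior Schauder estimates bound the second derivatives of $\psi_V$ in terms of $n$, $T$ and $b$ alone. The last term thus tends to zero with $\lambda$, uniformly in $V$, and the choice of $\lambda$ does not affect the cost. Take $M$ of order $T^2e^T\epsilon^{-2}$. Each copy uses $2T^2$ evaluations on average, which proves the upper bound.

**Lower bound.** Use the rewards $V_S$ of Section 5.3, with $d=\lceil4T+3\log(1/\epsilon)\rceil$. Write $Z'$ for the last $d$ coordinates of $Z$.

*Step 1: a sparse set $S$ moves the control.* The martingale $e^{-bW_t-b^2t/2}$ gives
$$q(s):=\mathbb P(bt+W_t<1\text{ for some }t\ge s)\le e^{b-b^2s/2}.$$
Let $\Psi=\mathbb E\exp\int_0^TU_S(Z'_t)\,dt$, and choose $s_0=\mathcal O(\log d)$ with $d\,q(s_0)\le1/2$. If the signs of $Z'$ lie in $S$, then $U_S(Z_t')=1$ for all $t\ge s_0$ with probability at least $1/2$. Hence $\Psi\ge\frac12|S|2^{-d}e^{T-s_0}$.

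Let $\psi_\pm=\mathbb E[e^{\int V_S}\mid\xi_1=\pm1]$. Choose constants $s_1,s_2$ with $q(s_1)\le1/2$ and $q(s_2)\le e^{-s_1}/8$. By independence of the coordinates,
$$\psi_+\ge\tfrac12e^{-s_1}\Psi,\qquad\psi_-\le e^{s_2}+q(s_2)\Psi\le e^{s_2}+\psi_+/4.$$
Monotonicity in $x_1$ and (11) give $u^*\ge b(\psi_+-\psi_-)/(\psi_++\psi_-)\ge0$. If $\Psi\ge8e^{s_1+s_2}$, then $\psi_-\le\psi_+/2$. So there is a constant $C_1$ such that
$$|S|2^{-d}\ge p_0:=d^{C_1}e^{-T}\quad\Longrightarrow\quad u^*\ge b/3.$$

*Step 2: concentration.* Under $\mathbb P_p$, include each $\sigma$ in $S$ independently with probability $p$. Changing one membership alters $V_S$ and $\partial_1V_S$ by at most $1$, and only when $\zeta$ lies in one orthant. The process $Z'$ spends expected time $T2^{-d}$ there. By (11), $u^*$ changes by at most $CT^2e^T2^{-d}$. The Efron–Stein inequality gives
$$\operatorname{Var}_p(u^*)\le CT^4e^{2T}2^{-d}\le\epsilon^2.$$
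Let $p_1=2p_0$. If $a$ is small, then $p_1\le1/2$ throughout the stated range of $\epsilon$. Since $p_12^d\to\infty$, Step 1 gives $\mathbb E_{p_1}u^*\ge b/6$. Also $\mathbb E_0u^*=0$.

*Step 3: a sequential Cramér–Rao bound.* Let $\hat u$ have MSE at most $\epsilon^2$ and expected cost at most $\mathcal C$ for every $S$. Put $A(p)=\mathbb E_p\hat u$. Then $|A(p)-\mathbb E_pu^*|\le\epsilon$ and $\operatorname{Var}_p(\hat u)\le4\epsilon^2$.

Each evaluation inspects at most one membership bit. Given the run, the uninspected bits remain Bernoulli$(p)$. Therefore
$$A'(p)=\mathbb E_p\Big[\hat u\sum_{\sigma\text{ inspected}}\frac{1\{\sigma\in S\}-p}{p(1-p)}\Big].$$
The sum is a stopped martingale with mean zero and variance at most $\mathcal C/(p(1-p))$. So $|A'(p)|\le2\epsilon\sqrt{2\mathcal C/p}$ for $p\le p_1$. Integrating,
$$b/6-2\epsilon\le4\epsilon\sqrt{2\mathcal Cp_1}.$$
For $\epsilon\le b/24$ this gives $\mathcal C\ge C^{-1}e^T\epsilon^{-2}d^{-C_1}$, as required. ∎
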